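# Locating Voltage Collapse Without a Network Model: Θ(ε^(−1/2)) Safe Readings Are Necessary and Sufficient for Decoupled Power Flow

Claude

*Autonomous unpublished manuscript*

**Abstract.** Model-free emergency controllers enforce voltage floors because they cannot compute the distance to voltage collapse. We show that this distance can be measured to any accuracy with a number of readings that does not depend on the network. We use the decoupled reactive power flow model on an arbitrary graph, with injections of either sign and no generator limits. Let $T$ be the collapse margin along a nonnegative direction, and let the agents move their inputs away from collapse by at most $S$. From $M$ exact readings of its own voltage, each agent computes an upper bound on $T$. The smallest bound exceeds $T$ by $O((T+S)/M^2)$. No deterministic scheme that reads only bus quantities on this safe side attains a better worst-case order, even if it is adaptive and centralized. With relative meter error $\nu$, the optimal relative error has order $1/\log^2(1/\nu)$, provided $S\le T$ and probing moves every responsive signal by a fixed fraction. The upper bounds also hold for exact AC power flow on lossless radial networks if line angles are measured too. With exact readings, the estimate lets ripple-type control restore any achievable margin up to the estimation error.

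## I. Introduction

After a line outage or a loss of generation, a power network may be close to the point where its power flow equations cease to have a solution. This is also when the operator's model is least reliable. Voltage magnitudes do not settle the matter, since a compensated network can be near collapse at normal voltages [2].

Singh, Cavraro, Bernstein, and Kekatos proposed ripple-type control for such events [1]. Agents raise their inputs when a local voltage is too low, and they call on peers after saturating. The scheme needs no model, only that voltages increase with inputs. Its authors establish this monotonicity when a certain matrix is positive definite. They observe numerically that the smallest eigenvalue of that matrix decreases as the solvability limit is approached. Model-free agents cannot evaluate the matrix, so the scheme uses voltage floors as a proxy. We ask how well such agents can learn the collapse margin itself.

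Given a model, there are explicit sufficient conditions for solvability [3] and exact characterizations for radial and resistive networks [4], [5]. Holomorphic embedding extrapolates voltages by Padé approximants, with convergence in capacity [6]. Other approaches fit Thévenin equivalents [7] or nose curves [8], or monitor sensitivities and local indices [9], [10]. The index in [11] has a proven error bound, but it approximates a Jacobian determinant and uses line parameters. None of these works gives a model-free estimate of the margin with a prescribed accuracy.

This paper gives such an estimate and shows that its cost has optimal order. For the power flow model of [1], $O(\varepsilon^{-1/2})$ exact readings per bus determine the margin $T$ within $\varepsilon(T+S)$, where $S$ is the probing range (Theorem 1). The constant does not depend on size, topology, line parameters, or loading, and no reading moves the network toward collapse. Under a visibility condition, $O(\varepsilon^{-1/2})$ digits per reading suffice (Theorem 2). Both orders are necessary for deterministic schemes that read bus quantities on the safe side (Theorem 3).

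The proof first strengthens monotonicity to operator monotonicity. This attaches a positive measure to each bus, supported at or beyond the collapse point. The main step shows that some bus always has substantial mass near that point, with an absolute constant.

Several tools are borrowed. Iterations that preserve a half-plane are standard for the quadratic vector equation of random matrix theory [12]. Our estimate is a Ritz value, and Chebyshev test polynomials come from the analysis of the Lanczos method, whose gap-free bound has a factor $\log^2N$ [13]. Our third-derivative inequality is in the spirit of self-concordance [14]. The lower bound uses zero counting from total positivity [15].

## II. System Modeling

*Notation:* Vector inequalities, maxima, and minima are entrywise. The matrix $\mathrm{dg}(\mathbf x)$ is diagonal with diagonal $\mathbf x$. Primes denote derivatives.

Consider a connected graph whose buses are split into nonempty sets $\mathcal N_G$ of generators and $\mathcal N_L$ of loads. Let $w_n=v_n^2$ be the squared voltage magnitude at bus $n$. Line $e=(n,m)$ has susceptance $b_e>0$ and a fixed real parameter $\sigma_e$. Let $\mathbf B$ be the Laplacian with weights $b_e$. The reactive injections satisfy

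$$
q_n=\Phi_n(\mathbf w):=\sum_{e\ni n}b_e\,(w_n-c_e),\qquad c_e:=\sqrt{w_nw_m-\sigma_e^2},\qquad n\in\mathcal N_L, \tag{1}
$$

on the convex domain $\mathcal W=\{\mathbf w>\mathbf 0: w_nw_m>\sigma_e^2\text{ for all }e\}$. The input is $\mathbf u=(\mathbf q_L,\mathbf w_G)$. Generator reactive limits are not modeled.

*Meshed networks.* If all $\sigma_e=0$, then (1) is the decoupled model $\mathbf q=\mathrm{dg}(\mathbf v)\mathbf B\mathbf v$ of [1]. It is also the exact model of a direct-current grid with constant-power loads [5].

*Radial networks.* On a lossless tree, the active injections fix the line flows $b_e\sigma_e$. Then (1) is the exact AC model with angle differences $|\theta_e|<\pi/2$, and $c_e=v_nv_m\cos\theta_e$. A feeder with one substation and a uniform R/X ratio takes the same form after a rotation of the injections [4].

Call $\mathbf u$ *solvable* if (1) has a solution in $\mathcal W$. Call it *regular* if, at some solution, $\mathbf J=\nabla_{\mathbf w_L}\Phi$ is a nonsingular M-matrix. If all $\sigma_e=0$, then $2\mathbf J$ is similar to $\mathrm{dg}(q_n/w_n)+\mathbf B_{LL}$, so regularity is the definiteness condition of [1]. The next lemma is essentially known [4], [5].

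**Lemma 1.** *The solvable inputs form a convex, upward closed set whose interior is the set of regular inputs. Each solvable input has a largest solution $\mathbf w(\mathbf u)$. It is the decreasing limit of*

$$
w_n^{k+1}=\frac1{B_{nn}}\Big(q_n+\sum_{e\ni n}b_ec_e(\mathbf w^k)\Big),\qquad \tfrac12(\mathbf B\mathbf w^0)_L=\mathbf q_L,\qquad \mathbf w^k_G=\mathbf w_G. \tag{2}
$$

*At regular inputs, $\mathbf w(\mathbf u)$ is analytic and is the only solution at which $\mathbf J$ is a nonsingular M-matrix.*

*Proof.* Suppose $\tilde{\mathbf w}\in\mathcal W$ satisfies $\Phi(\tilde{\mathbf w})\le\mathbf q_L$ and $\tilde{\mathbf w}_G\le\mathbf w_G$. Since $c_e\le(w_n+w_m)/2$, we have $\Phi(\mathbf w)\ge\frac12(\mathbf B\mathbf w)_L$. Together with $\mathbf B_{LL}^{-1}\ge\mathbf 0$, this gives $\tilde{\mathbf w}\le\mathbf w^0$ and $\mathbf w^1\le\mathbf w^0$. The iteration preserves order, so it decreases to a solution that dominates every such $\tilde{\mathbf w}$. This also proves upward closedness and, because $\Phi$ is convex, convexity.

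At an interior input, lower every load injection slightly to $\tilde{\mathbf q}_L$, obtaining a solution $\tilde{\mathbf w}\le\mathbf w$. Convexity gives $\mathbf J(\mathbf w-\tilde{\mathbf w})_L\ge\mathbf q_L-\tilde{\mathbf q}_L>\mathbf 0$. The off-diagonal entries of $\mathbf J$ are nonpositive, so $\mathbf J$ is a nonsingular M-matrix.

Conversely, suppose $\mathbf J$ has this property at a solution $\mathbf w$. Any other solution satisfies $\mathbf J(\mathbf w-\tilde{\mathbf w})_L\ge\mathbf 0$, so $\mathbf w$ is the largest. The implicit function theorem gives the remaining claims. ∎

The network is assumed to operate at $\mathbf w(\mathbf u)$. Fix a regular input $\mathbf u$ and a nonzero direction $\mathbf d\ge\mathbf 0$. The *collapse margin* is

$$
T:=\sup\{t:\ \mathbf u-t\mathbf d\text{ is solvable}\}. \tag{3}
$$

It is positive, and it is finite because $\mathbf w^0$ must remain positive. By Lemma 1, $\mathbf u+s\mathbf d$ is regular for every $s>-T$. We call the functions $w_n(s)$ and $c_e(s)$ along this ray the *signals*.

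**Proposition 1.** *Every signal $y$ is a complete Bernstein function of $s+T$, that is, a positive operator monotone function. In particular, $y$ is nondecreasing and concave, and there are $a_y\ge0$ and a positive measure $\mu_y$ such that*

$$
\frac1{y(s)}=a_y+\int_{[T,\infty)}\frac{d\mu_y(x)}{s+x},\qquad s>-T. \tag{4}
$$

*Proof.* Let $\mathcal P$ consist of the positive functions on $(-T,\infty)$ that extend holomorphically to $\mathbb C\setminus(-\infty,-T]$ with nonnegative imaginary part on the upper half-plane. These are the nonzero complete Bernstein functions of $s+T$. Their reciprocals have the form (4), and $\mathcal P$ is closed under positive finite pointwise limits [16, Thms. 6.2 and 7.3, Cor. 7.6].

Let $y_1,y_2\in\mathcal P$ satisfy $y_1y_2>\sigma^2$ on $(-T,\infty)$. We claim that $\sqrt{y_1y_2-\sigma^2}\in\mathcal P$. This is clear if both functions are constant. Otherwise, $\arg y_1+\arg y_2\in(0,2\pi)$ on the upper half-plane. Hence $y_1y_2-\sigma^2$ avoids $[0,\infty)$ there and has a holomorphic square root with argument in $(0,\pi)$. Near $(-T,\infty)$ both arguments are small, so this root continues the positive one. Reflection proves the claim.

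The entries of $\mathbf w^0(s)$ are positive, affine, and nondecreasing. By the claim, every iterate in (2) has entries in $\mathcal P$. So does the limit, and hence so does each $c_e$. ∎

## III. Problem Formulation

The agents may apply inputs $\mathbf u+s\mathbf d$ with $0\le s\le S$. These inputs are *safe*, in the sense that they can only increase the margin. After each one, the agents read the *monitored signals*. These are all $w_n$, together with $c_e$ for the lines with $\sigma_e\ne0$. In the model of [1], only voltage magnitudes are read.

Given $\varepsilon>0$, the task is to compute $\hat T$ with

$$
T\le\hat T\le T+\varepsilon(T+S). \tag{5}
$$

Such an estimate certifies that $T$ lies between $(\hat T-\varepsilon S)/(1+\varepsilon)$ and $\hat T$. We seek the number of readings needed in the worst case over all networks.

*Remark 1.* Equation (1) is homogeneous in $(\mathbf w,\mathbf q,\boldsymbol\sigma)$. Up to a rescaling of voltages, multiplying $\mathbf w_G$ by $1+s$ is therefore the same as multiplying all injections by $\lambda=1/(1+s)$. For $\mathbf d=(\mathbf 0,\mathbf w_G)$, the number $1/(1-T)$ is the usual loadability factor under uniform load growth. It can be probed using generator set points alone.

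## IV. Model-Free Margin Certification

The proposed scheme has three attributes.

- *A1)* It applies only safe inputs.
- *A2)* Each agent processes only its own readings.
- *A3)* It uses no line parameters, topology, or demand values.

Let $M\in\{3,9,15,\dots\}$ be an odd multiple of three.

*Step 1:* The agents apply any levels $0\le s_1<\dots<s_M\le S$ and record $1/y(s_l)$ for each monitored signal $y$.

*Step 2:* For real polynomials $Q(x)$, the agent reading $y$ forms

$$
\mathcal L_y(Q):=\sum_{l=1}^M\frac{Q(-s_l)}{y(s_l)\prod_{i\ne l}(s_i-s_l)}. \tag{6}
$$

*Step 3:* With $\inf\emptyset=\infty$, that agent computes

$$
\hat T_y:=\inf\big\{\tau\ge0:\ \mathcal L_y\big((x-\tau)P^2\big)<0\ \text{ for some }P\text{ with }\deg P\le (M-3)/2\big\}. \tag{7}
$$

This is a generalized eigenvalue problem of size $(M-1)/2$.

*Step 4:* The agents share $\hat T:=\min_y\hat T_y$.

If $\deg Q\le M-2$, partial fractions and (4) give

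$$
\mathcal L_y(Q)=\int\frac{Q(x)}{\prod_l(s_l+x)}\,d\mu_y(x). \tag{8}
$$

The constant $a_y$ drops out because the residues sum to zero. It follows that $\hat T_y\ge T$ for every signal.

An individual bound can be poor, since $\mu_y$ may have little or no mass near $T$. The key fact is that this cannot happen for all monitored signals at once. The proofs for this section are in the Appendix.

**Lemma 2.** *For every $h>0$, some nonconstant monitored signal $y$ satisfies*

$$
\int\frac{d\mu_y(x)}{(x-T+h)^2}\le5h\int\frac{d\mu_y(x)}{(x-T+h)^3}. \tag{9}
$$

**Theorem 1.** *For every network of the form (1), every regular input, and every nonzero $\mathbf d\ge\mathbf 0$, Steps 1–4 with exact readings give*

$$
T\le\hat T\le T+\varepsilon_M(T+S).
$$

*Here $\varepsilon_3=4$, and $\varepsilon_M=11\sin^2(\pi/M)<109/M^2$ for $M=9,15,\dots$.*

Suppose next that each recorded value has relative error at most $\nu$. Each agent then reports the supremum of (7) over all values compatible with its record. The inequality $\hat T\ge T$ still holds, whatever the value of $\nu$.

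**Theorem 2.** *There are absolute constants $C_1,C_2$ with the following property. In the setting of Theorem 1, let the levels be equally spaced from $0$ to $S$, with $S\le T$. Suppose each monitored signal is either constant or grows by a factor of at least $1+\delta$ on $[0,S]$, where $\delta>0$. If $\nu\le(\delta/C_1)^M$, then*

$$
T\le\hat T\le(1+C_2/M^2)\,T.
$$

For the converse, we allow a much larger class of methods. A *safe scheme* is any deterministic procedure that chooses levels $s\ge0$ adaptively and outputs an estimate of $T$. It may know the graph, $\mathbf u$, and $\mathbf d$, and it may pool all bus voltages and injections. It is not given susceptances or line flows.

**Theorem 3.** *Consider decoupled networks with one generator and negative injections at all load buses. Let $w_G=1$ be the only controllable input and $\mathbf d=(\mathbf 0,1)$, so that $T\le1$. There is an absolute constant $C_3$ such that:*

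*(a) For any $M\ge1$, every safe scheme using $M$ exact readings errs by at least $1/(C_3M^2)$ on some such network with $O(M)$ buses.*

*(b) For all sufficiently small $\nu$, every safe scheme whose readings have relative error up to $\nu$ has worst-case error at least $1/(C_3\log^2(1/\nu))$, however many readings it takes. This holds even among networks that meet the hypotheses of Theorem 2 with $S=\delta=1/5$.*

Thus the number of safe readings needed for (5) is $\Theta(\varepsilon^{-1/2})$. For fixed $\delta\le1/5$, the number of digits needed per reading has the same order.

The estimate can replace the voltage floor in ripple-type control. Fix a target margin $\tau$. At time $t$, set $a_n(t)=1$ if agent $n$ finds $\hat T_y<\tau$ for one of its signals at input $\mathbf u(t)$, and set $a_n(t)=0$ otherwise. Let $\mathbf A$ be the adjacency matrix of a connected communication graph. With positive gains and $\boldsymbol\beta(0)=\mathbf 0$, run the update of [1]:

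$$
\begin{aligned}
\hat{\mathbf u}(t+1)&=\mathbf u(t)+\mathrm{dg}(\boldsymbol\eta_1)\mathbf a(t)+\mathrm{dg}(\boldsymbol\eta_2)\mathbf A\boldsymbol\beta(t),\\
\boldsymbol\beta(t+1)&=\max\{\mathbf 0,\ \mathrm{dg}(\boldsymbol\eta_3)(\hat{\mathbf u}(t+1)-\bar{\mathbf u})\},\\
\mathbf u(t+1)&=\min\{\hat{\mathbf u}(t+1),\ \bar{\mathbf u}\}.
\end{aligned}
$$

**Proposition 2.** *Let $\mathbf u(0)\le\bar{\mathbf u}$ be regular, let readings be exact, and let inputs up to $\bar{\mathbf u}+S\mathbf d$ be available for probing. Suppose some regular input at most $\bar{\mathbf u}$ has margin at least $\tau$. Then the margin never decreases, no alarm is raised while it is at least $\tau$, and alarms cease after finitely many steps. From the first step without an alarm, the margin is at least $(\tau-\varepsilon_MS)/(1+\varepsilon_M)$.*

## V. An Analytical Test

Connect one load to a unit-voltage generator through a unit susceptance, and probe the load injection. Then $v(s)=\frac12+\sqrt{T+s}$, and the measure of the signal $v^2$ is

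$$
d\mu(x)=\frac{\sqrt{x-T}}{\pi\,(x-T+1/4)^2}\,dx.
$$

Let $S\to0$ and then $T\to0$, and substitute $x=T/t$ in (8). The ratio $T/\hat T$ tends to the largest zero of the orthogonal polynomial of degree $(M-1)/2$ for the weight $\sqrt{(1-t)/t}$ on $[0,1]$. With $t=\cos^2\varphi$, that polynomial is $\sin(M\varphi)/\sin\varphi$. Hence $\hat T/T\to\sec^2(\pi/M)$.

| Readings $M$ | 3 | 9 | 15 | 33 |
|---|---|---|---|---|
| Limit of $\hat T/T$ for one line | 4 | 1.13 | 1.05 | 1.01 |
| Guarantee $1+\varepsilon_M$ for all networks | 5 | 2.29 | 1.48 | 1.10 |

For small probing ranges, the worst network therefore has at most 11 times the relative error of a single line near its limit.

## VI. Conclusions

For decoupled power flow, agents without a model can certify the distance to collapse from $\Theta(\varepsilon^{-1/2})$ safe readings, regardless of the network. The same number suffices on lossless radial AC networks when line angles are also read. High accuracy requires very precise meters, and Theorem 3 shows that every safe scheme shares this limitation. The results do not cover meshed AC networks, nonuniform R/X ratios, or generator reactive limits. These cases and the sharp constant in Theorem 1 are left open.

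## Appendix

### Proof of Lemma 2

By Proposition 1, a nonconstant signal has $y'>0$ and $y''\le0$ everywhere. At least one signal is nonconstant because $\mathbf d\ne\mathbf 0$. For each such signal, define

$$
\kappa_y:=-\frac{y''}{y'},\qquad K_y:=\kappa_y+\frac{2y'}{y}=-\frac{(1/y)''}{(1/y)'}=\frac{2\int(s+x)^{-3}d\mu_y}{\int(s+x)^{-2}d\mu_y}.
$$

Let $K(s)$ be the maximum of $K_y(s)$ over all nonconstant signals. We show that a monitored signal attains this maximum and that

$$
K(s)\ge\frac{2}{5(s+T)}. \tag{10}
$$

Taking $s=h-T$ then gives (9). At a fixed $s$, set

$$
D_y:=y'''+4Ky''+\frac{(y'')^2}{2y'},
$$

with $D_y=\kappa_y=0$ for constant signals. We first prove that every $D_y\le0$.

*1) Lines.* Consider a nonconstant line signal $c=\sqrt{w_1w_2-\sigma^2}$. Write $\kappa_i=\kappa_{w_i}$ and put

$$
\zeta_i=\frac{w_i'}{2w_i},\qquad \Sigma=\zeta_1+\zeta_2,\qquad \rho=\frac{w_1w_2}{c^2}\ge1,\qquad \gamma=\rho\Sigma,
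$$

$$
\bar\kappa=\frac{\kappa_1\zeta_1+\kappa_2\zeta_2}{\Sigma},\qquad \chi=\frac{\zeta_1\zeta_2}{\Sigma}\le\frac\gamma4,\qquad E=\rho\Sigma^2-4\zeta_1\zeta_2\ge(\zeta_1-\zeta_2)^2.
$$

The partial derivatives of $c$ with respect to $w_i$ are $c_i=\rho c/(2w_i)>0$. Differentiating $c^2=w_1w_2-\sigma^2$ three times gives

$$
c'=\rho c\,\Sigma,\qquad c''=-\rho c\,(\bar\kappa\Sigma+E),\qquad c'''=c_1w_1'''+c_2w_2'''+3\rho cF,
$$

where

$$
F=\gamma(\bar\kappa\Sigma+E)-2\zeta_1\zeta_2(\kappa_1+\kappa_2)=(\bar\kappa+\gamma)E+2\chi(\zeta_1-\zeta_2)(\kappa_1-\kappa_2).
$$

In particular, $K_c=\bar\kappa+E/\Sigma+2\gamma$. Using $\kappa_1^2\zeta_1+\kappa_2^2\zeta_2=\bar\kappa^2\Sigma+\chi(\kappa_1-\kappa_2)^2$, we obtain

$$
\frac{D_c-c_1D_{w_1}-c_2D_{w_2}}{\rho c}
=E\Big(4\bar\kappa+3\gamma+\frac{E}{2\Sigma}-4K\Big)+\chi\Big(6(\zeta_1-\zeta_2)(\kappa_1-\kappa_2)-\frac{(\kappa_1-\kappa_2)^2}{2}\Big).
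$$

The last term is at most $18\chi(\zeta_1-\zeta_2)^2\le\frac92\gamma E$. The right side is therefore at most $4E(K_c-K)\le0$, and

$$
D_c\le c_1D_{w_1}+c_2D_{w_2}. \tag{11}
$$

If $\sigma=0$, then $\rho=1$ and $E=(\zeta_1-\zeta_2)^2$. In this case

$$
K_c\le\bar\kappa+\frac{2E}\Sigma+2\Sigma=\sum_{i=1,2}\frac{\zeta_i}\Sigma(\kappa_i+4\zeta_i).
$$

The right side is an average of $K_{w_i}$ over the nonconstant endpoints. Hence a monitored signal attains $K$.

*2) Buses.* At a load bus, $B_{nn}w_n=q_n+sd_n+\sum_{e\ni n}b_ec_e$. Since $d_n\ge0$, the Cauchy–Schwarz inequality applied to the term $(y'')^2/y'$ gives

$$
B_{nn}D_{w_n}\le\sum_{e\ni n}b_eD_{c_e}.
$$

Generator signals are affine and have $D=0$. Substituting (11) shows that $\mathbf J\,(D_{w_n})_{n\in\mathcal N_L}\le\mathbf 0$. Since $\mathbf J^{-1}\ge\mathbf 0$, all $D_{w_n}\le0$. By (11), all $D_{c_e}\le0$ as well.

*3) A differential inequality.* The bound $D_y\le0$ reads $y'''/y'\le4K\kappa_y-\kappa_y^2/2$. Therefore

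$$
-K_y'=\frac{y'''}{y'}-\kappa_y^2+\frac{K_y^2-\kappa_y^2}2\le4K\kappa_y-2\kappa_y^2+\frac{K^2}2\le\frac52K^2.
$$

The function $K$ is a maximum of finitely many smooth positive functions. It is locally Lipschitz, and $(1/K)'\le5/2$ almost everywhere. Thus (10) follows once we show that $K$ is unbounded as $s\downarrow-T$.

*4) The endpoint.* Suppose $K$ is bounded on $(-T,0]$. Then $\log y$ and $\log y'$ have bounded derivatives for every nonconstant signal. So all signals have positive limits at $-T$, and their derivatives have finite limits. The limiting voltages lie in $\mathcal W$ and solve (1) at $\mathbf u-T\mathbf d$.

Differentiating (1) gives $\mathbf J\mathbf w_L'=\mathbf r$, where $\mathbf r=\mathbf d_L-(\nabla_{\mathbf w_G}\Phi)\mathbf d_G\ge\mathbf 0$. This identity persists in the limit. The matrix $\mathbf J$ has one irreducible diagonal block for each component of the load subgraph.

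If $\mathbf d$ vanishes on a component and its adjacent generators, that block is constant in $s$ and remains a nonsingular M-matrix. Otherwise $\mathbf r\ne\mathbf 0$ on the block. By Perron–Frobenius, the limiting block has a positive left eigenvector $\mathbf z$ for its eigenvalue $\lambda_{\min}$ of least real part. Then $\lambda_{\min}\mathbf z^\top\mathbf w'=\mathbf z^\top\mathbf r>0$ on the block, so $\lambda_{\min}>0$.

Hence $\mathbf u-T\mathbf d$ is regular, and so interior. This contradicts (3). ∎

### Proof of Theorem 1

It remains to prove the upper bound. Put $R=T+S$. The function $\vartheta(x)=(S+x)^M/\prod_l(s_l+x)$ is nonincreasing and at least one for $x>0$. Hence $(x-\tau)\vartheta(x)\le(x-\tau)\vartheta(\tau)$ for $\tau>0$, and (8) gives

$$
\mathcal L_y\big((x-\tau)P^2\big)\le\vartheta(\tau)\int\frac{(x-\tau)P(x)^2}{(S+x)^M}\,d\mu_y(x). \tag{12}
$$

For $M=3$, apply Lemma 2 with $h=R$, and take $P=1$ and $\tau=T+4R$. The integral in (12) is nonpositive and $\mathcal L_y(1)>0$. Thus $\hat T_y\le\tau$.

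For general $M=3j$ with $j$ odd, take the signal given by Lemma 2 for $h=R\sin^2(\pi/M)$. Set $r=x-T+h$ and $\varphi=\arctan\sqrt{r/(R-h)}$. Define

$$
U(x)=\frac{\operatorname{Im}\,(\sqrt{R-h}+\mathrm i\sqrt r)^j}{\sqrt r}=\sum_{l\text{ odd}}\binom jl(-r)^{(l-1)/2}(R-h)^{(j-l)/2}. \tag{13}
$$

The polynomial $P=U^3$ has degree $(M-3)/2$. Since $R-h+r=S+x$,

$$
\frac{P(x)^2}{(S+x)^M}=\frac{\Gamma}{r^3},\qquad \Gamma:=\sin^6(j\varphi)\in[0,1].
$$

On the support of $\mu_y$, we have $t:=r/h\ge1$. At $t=1$, the angle $j\varphi$ equals $\pi/3$. Concavity of the arctangent gives

$$
\pi/3\le j\varphi\le\sqrt t\,\pi/3. \tag{14}
$$

Therefore $\Gamma\ge27/64$ for $1\le t\le4$, and $\Gamma\ge1/8$ for $4\le t\le5$. Checking these two ranges and $t\ge5$ separately yields

$$
(t-12)\Gamma\le t-5\qquad(t\ge1).
$$

Take $\tau=T+11h$. The integral in (12) is then at most $\int(r-5h)r^{-3}d\mu_y$, which is nonpositive by (9). Moreover, (9) forces $\mu_y$ to have mass where $t\le5$, so $\mathcal L_y(P^2)>0$. Hence $\hat T_y\le T+11h$. ∎

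### Proof of Theorem 2

Keep $y,h,r,t,P$ from the general case above, and write $f=1/y$. Concavity and positivity give $y(S)/y(0)\le1+S/T$. Hence $\delta\le S/T\le1$ and $R/S\le2/\delta$.

By (14), $\Gamma\ge1/64$ for $t\le6$. It follows that

$$
(t-321)\Gamma\le t-6=\tfrac65(t-5)-\tfrac15t\qquad(t\ge1).
$$

Let $\tau=T+320h$ and $Q=(x-\tau)P^2$. Using (9), (12), $\vartheta\ge1$, and $r\le S+x\le2x$, we get

$$
\mathcal L_y(Q)\le-\frac15\int\frac{d\mu_y}{r^2}\le-\frac1{10}\int\frac{d\mu_y}{x(S+x)}=-\frac{f(0)-f(S)}{10S}\le-\frac{\delta f(0)}{20S}.
$$

At $x=-s_l$ we have $|r|\le R$, so (13) gives $|Q(-s_l)|\le321\cdot4^MR^{M-2}$. For equally spaced levels,

$$
\sum_l\prod_{i\ne l}|s_i-s_l|^{-1}=\frac{2^{M-1}}{(M-1)!}\Big(\frac{M-1}S\Big)^{M-1}\le\Big(\frac{2\mathrm e}S\Big)^{M-1}.
$$

For $\nu\le1/2$, any values compatible with the record differ from the true ones by at most $4\nu f(0)$. They change $\mathcal L_y(Q)$ by at most $\nu C^M\delta^{2-M}f(0)/S$, with $C$ absolute.

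If $C_1$ is large enough, $\mathcal L_y(Q)$ stays negative for all compatible values. The agent therefore reports at most $\tau\le T+640\pi^2T/M^2$. The true values are among the compatible ones, so every agent reports at least $T$. ∎

### Proof of Theorem 3

We construct two networks with identical readings and different margins. By Remark 1, we may hold the generator voltage at one and scale the loads by $\lambda$. Safe readings then have $\lambda\in(0,1]$. In part (a), we may assume that $\lambda=1$ is read, at the cost of replacing $M$ by $M+1$.

Define

$$
z_0=3+\frac1{2M^2},\qquad z_i=2+\cos\frac{(i-1)\pi}M\quad(1\le i\le M+1),\qquad \Lambda_i=1+\frac1{z_i}.
$$

Then $9/7\le\Lambda_0<\Lambda_1=4/3<\Lambda_2<\cdots$, and $\Lambda_1-\Lambda_0\ge1/(21M^2)$. Put $k_i(\lambda)=(1-\lambda/\Lambda_i)^{-1/2}$. For a coefficient vector $\boldsymbol\omega$, let

$$
G=\sum_{i=0}^{M+1}\omega_i\sqrt{1-\lambda/\Lambda_i},\qquad H=\sum_{i=0}^{M+1}\omega_ik_i=G-2\lambda G'=-2\lambda^{3/2}\big(G/\sqrt\lambda\big)'. \tag{15}
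$$

Zeros are counted with multiplicity throughout.

**Lemma 3.** *Let $\mathcal Z$ be a multiset of $M+1$ points in $[0,1]$ that contains $0$. There is a unique $\boldsymbol\omega$ with $\omega_0=1$ for which $G$ vanishes on $\mathcal Z$. The corresponding $H$ has no zero in $(\max\mathcal Z,\Lambda_0)$. Moreover, $|\omega_i|\le\bar\omega_i$, where the numbers $\bar\omega_i>0$ do not depend on $\mathcal Z$, $\bar\omega_0=1$, and $\sum_{i\ge1}\bar\omega_i\le7/3$.*

*Proof.* We have

$$
k_i(\lambda)=\sqrt{\Lambda_i/\pi}\int_0^\infty \mathrm e^{\lambda t}\,\mathrm e^{-\Lambda_it}\,t^{-1/2}\,dt.
$$

A sum of $n$ real exponentials has at most $n-1$ sign changes. A nonzero Laplace transform has no more real zeros than its integrand has sign changes [17, Part V, Ch. 1]. So a nontrivial combination of $n$ of the $k_i$ has at most $n-1$ zeros below $\Lambda_0$.

If $G$ vanishes on $\mathcal Z$, then $G/\sqrt\lambda\to0$ as $\lambda\downarrow0$. By (15) and Rolle's theorem, $H$ has at least $M+1$ zeros in $[0,\max\mathcal Z]$. If $\omega_0=0$, this forces $\boldsymbol\omega=\mathbf 0$. The square system for $\omega_1,\dots,\omega_{M+1}$ is thus nonsingular. When $\omega_0=1$, the function $H$ can have no further zeros below $\Lambda_0$.

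For the bound, regard $\boldsymbol\omega$, with $\omega_0=1$, as a function of the $M+1$ zeros of $H$, placed anywhere below $\Lambda_0$. The zero count shows that it is uniquely defined and has no zero entry. Writing the conditions as divided differences shows that it is continuous.

Move one zero $a$ and fix the other $M$. For $i\ge1$, the map $a\mapsto\omega_i$ is injective. Indeed, if two vectors agree in entries $0$ and $i$, their difference has at most $M$ terms and $M$ zeros, so it vanishes. The common function $H$ would then have $M+2$ zeros, which is impossible.

As $a\uparrow\Lambda_0$, only $k_0(a)$ diverges, so $\|\boldsymbol\omega\|\to\infty$. Any limit of $\boldsymbol\omega/\|\boldsymbol\omega\|$ has zeroth entry zero and retains the $M$ fixed zeros. By the zero count, all its other entries are nonzero. Hence $|\omega_i|\to\infty$, and by injectivity $|\omega_i|$ increases with $a$.

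Over zeros in $[0,1]$, the largest value $\bar\omega_i$ therefore occurs when all zeros equal $1$. The conditions there are $\sum_i\omega_i\sqrt{1+z_i}\,z_i^l=0$ for $0\le l\le M$. If $\ell_i$ are the Lagrange polynomials on $z_1,\dots,z_{M+1}$, this gives

$$
\bar\omega_i=\sqrt{\frac{1+z_0}{1+z_i}}\;|\ell_i(z_0)|\le\frac32|\ell_i(z_0)|.
$$

The signs of $\ell_i(z_0)$ alternate, and the nodes are shifted Chebyshev extreme points. So $\sum_i|\ell_i(z_0)|$ equals the degree-$M$ Chebyshev polynomial at $1+1/(2M^2)\le\cosh(1/M)$, which is at most $\cosh1$. Finally, $\frac32\cosh1<\frac73$. ∎

*1) The first network.* Set $\alpha_i=\bar\omega_i/\sum_l\bar\omega_l\ge\frac3{10}\bar\omega_i$, and define

$$
h=\frac{\Lambda_1-\Lambda_0}{100},\qquad \lambda^*=\Lambda_0-h,\qquad \psi(\lambda)=\frac{1+\sum_i\alpha_i\sqrt{1-\lambda/\Lambda_i}}{\sqrt\lambda},\qquad p=\frac{\psi(\lambda^*)^2}{16}.
$$

Let $\theta>0$ be small. Connect load buses $0,\dots,M+1$ to the generator with unit susceptances, and give them injections $-1/(4\Lambda_i)$. Connect each pair of them with susceptance $\sqrt\theta$. Add a load bus $o$ with injection $-\theta p$, connected to bus $i$ with susceptance $\theta\alpha_i$.

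Divide the equation of bus $o$ by $\theta$ and let $\theta\to0$. The limiting equations are

$$
v_i(v_i-1)=-\frac\lambda{4\Lambda_i},\qquad v_o\Big(v_o-\sum_i\alpha_iv_i\Big)=-\lambda p. \tag{16}
$$

The larger roots are $v_i=\frac12(1+\sqrt{1-\lambda/\Lambda_i})$. With these values, the last equation has a real root exactly when $\psi(\lambda)\ge\psi(\lambda^*)$, that is, when $\lambda\le\lambda^*$.

For $\lambda<\lambda^*$, the Jacobian at the larger roots is triangular with positive diagonal. By the implicit function theorem and Lemma 1, the network is regular on $[0,\lambda^*-h/32]$ for small $\theta$. On that interval, its voltages $\mathbf v^\theta(\lambda)$ converge to the larger roots uniformly, together with all derivatives in $\lambda$. Also, $\mathbf v^\theta(0)=\mathbf 1$.

*2) A second network with the same readings.* Run the scheme on the first network. Let $\mathcal Z^\theta$ consist of $0$ and the $M$ load factors it selects. Pass to a sequence $\theta\to0$ along which $\mathcal Z^\theta$ converges to a multiset $\mathcal Z$.

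Choose vectors $\boldsymbol\omega^\theta$ and $\boldsymbol\xi^\theta$ whose inner products with $\mathbf v^\theta(\lambda)$ vanish on $\mathcal Z^\theta$. The first has entry one at bus $0$, the second has entry one at bus $o$, and both are otherwise supported on buses $1,\dots,M+1$. In divided-difference form, these conditions are square linear systems with a common matrix. Its limit is nonsingular by Lemma 3. Thus both vectors exist for small $\theta$ and stay bounded, and $\boldsymbol\omega^\theta$ tends to the vector $\boldsymbol\omega$ of that lemma.

Define

$$
\tilde{\mathbf B}=\mathbf B-\frac\theta4\big(\boldsymbol\omega^\theta(\boldsymbol\xi^\theta)^\top+\boldsymbol\xi^\theta(\boldsymbol\omega^\theta)^\top\big).
$$

This matrix is symmetric, and it annihilates $\mathbf 1$ because $0\in\mathcal Z^\theta$. For small $\theta$, the susceptances at bus $o$ become $\theta(\alpha_i+\omega_i^\theta/4)>0$. Those between the other load buses become $\sqrt\theta+O(\theta)>0$. So $\tilde{\mathbf B}$ is a Laplacian on the same graph.

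At every selected load factor, $\tilde{\mathbf B}\mathbf v^\theta=\mathbf B\mathbf v^\theta$ exactly. The same voltages therefore solve the second network with the same injections. Its rescaled Jacobian also tends to a triangular matrix with positive diagonal, so Lemma 1 identifies these voltages as its operating point. The scheme receives identical readings from the two networks and returns the same estimate.

*3) The margins differ.* Replacing $\alpha_i$ by $\tilde\alpha_i=\alpha_i+\omega_i/4$ replaces $\psi$ by $\tilde\psi=\psi+G/(4\sqrt\lambda)$.

On $I=[\Lambda_0-4h,\lambda^*]$, we have $k_1^2/k_0^2\le\frac{28}{27}\cdot\frac4{104}<\frac1{25}$, and $k_i\le k_1$ for $i\ge1$. Hence $H\ge(1-\frac7{15})k_0\ge k_0/2$ on $I$. By Lemma 3, $H>0$ on all of $(\max\mathcal Z,\Lambda_0)$. By (15), $G\le0$ there.

Let $\phi=\lambda^{-3/2}k_0$, and let $\phi_0$ be its value at the left end of $I$. On $I$,

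$$
\phi_0\le\phi\le2\phi_0,\qquad -\psi'\le\phi,\qquad (\psi-\tilde\psi)'=\tfrac18\lambda^{-3/2}H\ge\frac\phi{16}.
$$

At $\tilde\lambda=\lambda^*-h/16$, it follows that

$$
\psi(\tilde\lambda)-\psi(\lambda^*)\le\frac{\phi_0h}8<\Big(3-\frac1{16}\Big)\frac{\phi_0h}{16}\le\psi(\tilde\lambda)-\tilde\psi(\tilde\lambda).
$$

Thus $\tilde\psi(\tilde\lambda)<\psi(\lambda^*)$. So (16), with weights $\tilde\alpha_i$, has no real solution at $\tilde\lambda$, since smaller roots $v_i$ only reduce the discriminant of its last equation.

All solutions of the second network have voltages in $(0,1]$, because $\mathbf w\le\mathbf w^0\le\mathbf 1$. By compactness, that network is unsolvable at $\tilde\lambda$ for small $\theta$.

The first network is solvable at $\lambda^*-h/32$. Since a load factor $\lambda$ corresponds to $t=1-1/\lambda$ in (3), the margins differ by at least $\frac9{16}\cdot\frac h{32}$. As $h\ge1/(2100M^2)$, part (a) follows.

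*4) Inexact readings.* Repeat the construction with $\mathcal Z^\theta$ consisting of $M+1$ copies of $0$. On the complex disk $|\lambda|<9/7$, we have $|G|\le\frac{10}3\sqrt2<5$. The Schwarz lemma gives

$$
|G(\lambda)|\le5\,(7|\lambda|/9)^{M+1}.
$$

The difference $\psi(5/4)-\psi(\lambda^*)$ is bounded below by a positive absolute constant. So for large $M$ and small $\theta$, both networks are regular for $\lambda\le5/4$, and both have $T\ge1/5$. Their signals equal $(1+s)v_n(\lambda)^2$, and hence grow by a factor of at least $6/5$ on $0\le s\le1/5$.

By (16), the two limiting voltage profiles differ on $[0,1]$ by an amount exponentially small in $M$, and all their entries are at least $1/4$. Choose $M=O(\log(1/\nu))$ large enough, and then choose $\theta$ small enough. Every exact safe reading of the first network is then an admissible reading of the second. The margins still differ by at least $9h/512$, which proves part (b). ∎

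### Proof of Proposition 2

The inputs are nondecreasing. By Lemma 1, they remain regular and their margins are nondecreasing. Since $\hat T_y\ge T$, no alarm occurs at a margin of at least $\tau$. In particular, none occurs at $\bar{\mathbf u}$.

Suppose an agent raises infinitely many alarms. It saturates after finitely many steps, and afterward its beacon exceeds a fixed positive number infinitely often. The same then holds for its neighbors and, by connectivity, for all agents. Thus $\mathbf u(t)=\bar{\mathbf u}$ after finitely many steps, where no alarm occurs. This is a contradiction.

At any step without an alarm, $\hat T\ge\tau$. Theorem 1 gives the stated bound, and monotonicity preserves it. ∎

## References

[1] M. K. Singh, G. Cavraro, A. Bernstein, and V. Kekatos, "Ripple-type control for enhancing resilience of networked physical systems," arXiv:2103.13505, 2021.

[2] T. Van Cutsem and C. Vournas, *Voltage Stability of Electric Power Systems*. Kluwer, 1998.

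[3] J. W. Simpson-Porco, F. Dörfler, and F. Bullo, "Voltage collapse in complex power grids," *Nature Commun.*, vol. 7, 2016.

[4] K. Dvijotham, E. Mallada, and J. W. Simpson-Porco, "High-voltage solution in radial power networks: Existence, properties, and equivalent algorithms," *IEEE Control Syst. Lett.*, vol. 1, no. 2, 2017.

[5] M. Jeeninga, C. De Persis, and A. van der Schaft, "DC power grids with constant-power loads—Part I: A full characterization of power flow feasibility, long-term voltage stability and their correspondence," arXiv:2010.01076, 2020.

[6] A. Trias, "Fundamentals of the holomorphic embedding load-flow method," arXiv:1509.02421, 2015.

[7] K. Vu, M. M. Begovic, D. Novosel, and M. M. Saha, "Use of local measurements to estimate voltage-stability margin," *IEEE Trans. Power Syst.*, vol. 14, no. 3, 1999.

[8] H.-D. Chiang, C.-S. Wang, and A. J. Flueck, "Look-ahead voltage and load margin contingency selection functions for large-scale power systems," *IEEE Trans. Power Syst.*, vol. 12, no. 1, 1997.

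[9] J. W. Simpson-Porco and F. Bullo, "Distributed monitoring of voltage collapse sensitivity indices," arXiv:1602.05632, 2016.

[10] K. P. Guddanti, A. Matavalam, and Y. Weng, "Local measurement based robust voltage stability index & identification of voltage collapse onset," arXiv:2203.12857, 2022.

[11] L. Aolaritei, S. Bolognani, and F. Dörfler, "Hierarchical and distributed monitoring of voltage stability in distribution networks," *IEEE Trans. Power Syst.*, vol. 33, no. 6, 2018.

[12] O. Ajanki, L. Erdős, and T. Krüger, "Quadratic vector equations on complex upper half-plane," *Mem. Amer. Math. Soc.*, vol. 261, 2019.

[13] J. Kuczyński and H. Woźniakowski, "Estimating the largest eigenvalue by the power and Lanczos algorithms with a random start," *SIAM J. Matrix Anal. Appl.*, vol. 13, no. 4, 1992.

[14] Y. Nesterov and A. Nemirovskii, *Interior-Point Polynomial Algorithms in Convex Programming*. SIAM, 1994.

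[15] S. Karlin, *Total Positivity*, vol. I. Stanford University Press, 1968.

[16] R. L. Schilling, R. Song, and Z. Vondraček, *Bernstein Functions: Theory and Applications*, 2nd ed. De Gruyter, 2012.

[17] G. Pólya and G. Szegő, *Problems and Theorems in Analysis II*. Springer, 1976.
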